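# The Distribution of Individual Effects in Triple Instrumented Difference-in-Differences with Linear Responses and Independent Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple instrumented difference-in-differences (DID-IV) is known to identify an average of treatment effects weighted by the response to the instrument. We give conditions under which it identifies the whole distribution of individual effects. The treatment is continuous, individual responses are linear, and transitory shocks are independent of group membership and of the individual coefficients. The shocks to the treatment and the outcome may be arbitrarily correlated, and so may a unit's first-stage response and its treatment effect. Under common acceleration, monotonicity, a support condition, and continuity and tail conditions, two periods and one binary instrument identify the joint distribution of these two coefficients. Neither monotonicity nor the support condition can be dropped. With a staggered instrument and carryover of bounded length, the result extends to individual impulse responses. For the unweighted average effect, we find the two-period minimax rate over classes of shocks with integer smoothness, and give a root-$n$ estimator that uses one more pre-exposure period.

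## 1 Introduction

Instrumented difference-in-differences (DID-IV) uses a policy shock as an instrument for an endogenous treatment. Miyaji (2025) formalizes its triple version, in which the policy reaches only an eligible group within the exposed states. Under monotonicity, no carryover and common acceleration, the ratio of the triple differences of the outcome and the treatment identifies a local average effect. With a non-binary treatment, this ratio weights each unit by its response to the policy.

Researchers often want more than this average. Consider Deschênes, Greenstone and Shapiro (2017), who use a summer emissions market to study the effect of nitrogen oxides on mortality. The places that cut emissions most need not be those where emissions do the most harm. To evaluate another policy, one needs to know how the effects are distributed and how they vary with the response to regulation. One also needs to allow past emissions to affect current mortality.

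This paper shows that the design can answer these questions in a linear random coefficient model with a continuous treatment. Each unit has its own first-stage response $\rho_i$ and its own treatment effect $\tau_i$. Our key assumption is that the transitory shocks left after differencing are independent of these coefficients and of group membership. This is stronger than the usual restrictions on mean trends. It still permits both endogeneity, through dependence between the shocks to the two equations, and selection on gains, through dependence between $\rho_i$ and $\tau_i$.

We begin with two periods. Under common acceleration, monotonicity, and support, continuity and tail conditions, we identify the joint distribution of $(\rho_i,\tau_i)$ among exposed units. The argument uses exposed units whose treatment does not change. For them, the response to the policy has been offset by other movements in the treatment. Their outcomes contain no treatment effect, and so reveal how the two shocks are related. Monotonicity makes all these offsets point in the same direction, which lets us recover the moments of the effects one order at a time.

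We then allow a staggered instrument and a bounded number of lagged effects. Under the corresponding assumptions, we identify the joint distribution of a unit's first-stage path and its impulse response, with no restriction on serial correlation.

Finally, we estimate the unweighted average effect in the model without carryover. Suppose the characteristic function of the treatment shock decays like $|s|^{-\gamma}$, with $\gamma>1$. Under regularity conditions, an explicit two-period estimator converges at rate $n^{-\gamma/(2\gamma+1)}$, and this rate is optimal when $\gamma$ is an integer. With one more pre-exposure period, a modified triple Wald-DID estimator is root-$n$ consistent and asymptotically normal.

Our results add to the DID-IV literature, whose targets are effects for compliers (de Chaisemartin, 2010; Hudson, Hull and Liebersohn, 2017; Miyaji, 2024, 2025; Raaschou-Pedersen, 2026). For a binary treatment, Ferman and Tecchio (2025) point identify dynamic local effects by restricting how effects vary across compliance types and calendar time. We leave the dependence between compliance and effects unrestricted, but we do not cover binary treatments.

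The closest work concerns random coefficients. Hoderlein, Holzmann and Meister (2017) show that the triangular random coefficient model is not identified in general. They restore identification by making the first-stage slope independent of the outcome coefficients, which excludes selection on gains. Masten and Torgovitsky (2016) and Laage (2020) identify average slopes using a control variable that can be recovered for each unit. No such variable is available here, because the change in the treatment mixes two unobservables. Chernozhukov et al. (2024) use a copula restriction to identify marginal distributions of potential outcomes from a binary instrument. Arellano and Bonhomme (2012) and Botosaru and Powell (2026) identify distributions of slopes in panels without using an instrument. They let slopes depend on the whole regressor path, so their models and ours are not nested.

We borrow three ideas. The use of stayers follows Evdokimov (2010) and Graham and Powell (2012). Differencing characteristic functions across groups follows Bonhomme and Sauder (2011). Recovering a coefficient distribution through its moments follows Beran and Hall (1992).

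Section 2 treats two periods, Section 3 treats staggered instruments and carryover, and Section 4 treats estimation and inference. Section 5 offers closing remarks, and the Appendix contains the proofs.

## 2 Triple DID-IV design with individual coefficients

### 2.1 Set up

We observe an outcome $Y_{i,t}$ and a real-valued treatment $D_{i,t}$ in periods $t\in\{0,1\}$. Let $C_i\in\{0,1\}$ indicate an exposed state and $A_i\in\{0,1\}$ the eligible group. We call $g=(C_i,A_i)\in\{00,01,10,11\}$ the cell of unit $i$, and write $E_g$ for expectation within a cell. The instrument $Z_{i,t}$ equals one only in cell $11$ at $t=1$.

**Assumption 1 (Linear individual responses).** Potential treatments and outcomes are
$$
D_{i,t}(z)=\alpha^D_i+\lambda^D_{g,t}+\rho_i z+v_{i,t},\qquad
Y_{i,t}(d)=\alpha^Y_i+\lambda^Y_{g,t}+\tau_i d+u_{i,t}.
$$

This assumption includes exclusion, no anticipation and no carryover. The fixed effects $\alpha_i^D,\alpha_i^Y$ are unrestricted, and the $\lambda$'s are unknown constants.

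Let $X,W,V,U,b_g,\beta_g$ be the first differences of $D,Y,v,u,\lambda^D_g,\lambda^Y_g$, respectively. Dropping the unit index, we have
$$
X=b_g+\rho\,\mathbf 1\{g=11\}+V,\qquad W=\beta_g+\tau X+U. \tag{1}
$$
We normalize $b_{00}=\beta_{00}=0$ by absorbing these constants in $(U,V)$.

A *structure* consists of the constants $(b_g,\beta_g)$ and the distribution of the unobservables in (1). A feature is *identified* in a class of structures if it agrees across any two members that generate the same distribution of $(X,W)$ in every cell.

### 2.2 The target parameter

Our target is the joint distribution of $(\rho,\tau)$ in cell $11$. It determines the unweighted average effect $\theta_{11}$, where
$$
\theta_g=E_g[\tau].
$$
It also determines the quantiles of the individual effect, the share of units that are harmed, and the effect of any reallocation of treatment based on $\rho$.

For comparison, write $DDD(R)=E_{11}R-E_{10}R-E_{01}R+E_{00}R$. Under the assumptions of Miyaji (2025), the triple Wald-DID estimand in model (1) is
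$$
\frac{DDD(W)}{DDD(X)}=\frac{E_{11}[\rho\tau]}{E_{11}[\rho]}.
$$
This need not have the sign of $\theta_{11}$. If $(\rho,\tau)$ is $(1,3)$ or $(9,-1)$ with equal probability, the estimand is $-0.6$ while $\theta_{11}=1$.

### 2.3 The identifying assumptions

**Assumption 2 (Common acceleration in the cell effects).** $b_{11}=b_{10}+b_{01}$ and $\beta_{11}=\beta_{10}+\beta_{01}$.

This allows state-specific and group-specific trends in both equations. For the outcome, it concerns trends at a fixed treatment level. Miyaji (2025) instead restricts the trend of the unexposed outcome, which also involves treatment effects.

**Assumption 3 (Independent shocks).** $(U,V)$ is independent of $(g,\rho,\tau)$.

This is our main restriction. It does not restrict the dependence between $U$ and $V$, or between $\rho$ and $\tau$. The distribution of $\tau$ may differ freely across cells.

**Assumption 4 (Monotonicity).** $\rho\ge0$ almost surely.

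Units that do not respond to the policy are allowed. For a policy that lowers the treatment, one changes the sign of $D$.

**Assumption 5 (Continuity).** $V$ has a bounded continuous density $f$. The conditional distribution of $U$ given $V=v$ is weakly continuous in $v$ on $\{f>0\}$.

**Assumption 6 (Relevance among stayers).** In cell $11$, the event $\{\rho>0,\ f(-b_{11}-\rho)>0\}$ has positive probability.

We call units with $X=0$ stayers. Assumption 6 says that a shock can offset the response of some complier. If $f$ is positive everywhere, it only requires that compliers exist.

**Theorem 1.** *Consider structures that satisfy Assumptions 1–6.*

*(i) Let $k\ge1$ be an integer. In the class where $(\rho,\tau)$ has finite $k$-th moments in each cell, the following are identified: the distribution of $\rho$ in cell $11$, the functions $E_{11}[\tau^j\mid\rho]$, and the moments $E_g[\tau^j]$, for all $j\le k$ and all $g$.*

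*(ii) In the class where $(\rho,\tau)$ has a finite moment generating function near zero in each cell, the joint distribution of $(\rho,\tau)$ in cell $11$ is identified. So are the distribution of $\tau$ in every cell and the distribution of $(U,V)$.*

In particular, first moments suffice for $\theta_{11}$. The shocks need not have any moments, and their characteristic functions may have zeros.

To see the idea, suppose that $f>0$ and that the conditional means below exist and are continuous. Cell $00$ reveals
$$
R(v)=E_{00}[W\mid X=v]=\theta_{00}v+E[U\mid V=v],
$$
which confounds the effect with endogeneity. The first stage reveals the joint distribution of $(V,X)$ in every cell, by deconvolution in cell $11$. We can therefore compute the left side of
$$
E_g[W-R(V)\mid X=x]=\beta_g+\theta_{00}E_g[X-V\mid X=x]+x\big(E_g[\tau\mid X=x]-\theta_{00}\big).
$$
At $x=0$ the last term vanishes, and the triple difference of the right side is $\theta_{00}E_{11}[\rho\mid X=0]$. Thus a triple Wald ratio among stayers gives $\theta_{00}$, and then each $\beta_g$. The same equation at $x\neq0$ gives $E_{11}[\tau\mid X=x]$, which averages to $\theta_{11}$. For the $j$-th moment, the denominator becomes $E_{11}[\rho^j\mid X=0]$, which is positive under Assumptions 4 and 6.

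The next theorem shows that both of these assumptions are needed.

**Theorem 2.** *Drop either Assumption 4 or Assumption 6, and keep the other conditions of Theorem 1(ii). Then there are two structures that generate the same data, one with $\tau\equiv1$ in cell $11$ and the other with $\tau\equiv-1$. When Assumption 4 is dropped, the share of units with $\rho<0$ can be arbitrarily small.*

**Remark 1.** Assumption 3 is what permits extrapolation beyond compliers, and mean independence of $U$ would not suffice. Suppose $b_g=0$ and $EV=0$. Replacing $(\tau,U)$ by $(\tau+a,U-aV)$ for units with $\rho=0$ preserves the data and the mean independence of $U$. It shifts $\theta_{11}$ by $a$ times the share of such units.

**Remark 2.** When $A$ is a season, the same unit appears in both groups. One can then let $X$ and $W$ be within-unit double differences over seasons and years. This removes arbitrary unit-by-year and unit-by-season effects, so Assumption 3 is needed only for the remaining shocks. Theorem 1 applies with the unexposed units in the role of all three control cells. Ordinary DID-IV is covered in the same way.

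## 3 Triple DID-IV design with multiple time periods and carryover

### 3.1 Set up

Let $t\in\{1,\dots,T\}$, let $C_i\in\{2,\dots,T,\infty\}$ be the date at which the state of unit $i$ adopts the policy, and let $Z_{i,t}=A_i\mathbf 1\{t\ge C_i\}$.

**Assumption 7 (Linear responses with carryover).** For a known $L\ge0$,
$$
\begin{aligned}
D_{i,t}&=\alpha_i^D+\lambda^D_{C_i,A_i,t}+\rho_{i,t-C_i}Z_{i,t}+v_{i,t},\\
Y_{i,t}(d)&=\alpha_i^Y+\lambda^Y_{C_i,A_i,t}+\sum_{m=0}^{L}\tau_{i,m}d_{t-m}+u_{i,t}\qquad(t>L).
\end{aligned}
$$

Fix a cohort $c$ with $L+2\le c\le T-L$, and a comparison cohort that is still unexposed at $c+L$. Label the four cells as before, with first digit $1$ for cohort $c$. Define the vectors $X\in\mathbb R^{2L+1}$ and $W\in\mathbb R^{L+1}$ by
$$
X_j=D_{c+j}-D_{c-1}\quad(-L-1\le j\le L,\ j\neq-1),\qquad
W_l=Y_{c+l}-Y_{c-1}\quad(0\le l\le L).
$$
Define $V,b_g$ and $U,\beta_g$ by the same differences, again with $b_{00}=0$ and $\beta_{00}=0$. Let $\tau=(\tau_0,\dots,\tau_L)$. Regard $\rho=(\rho_0,\dots,\rho_L)$ as a vector in $\mathbb R^{2L+1}$ with zeros at negative indices. Then
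$$
X=b_g+\rho\,\mathbf 1\{g=11\}+V,\qquad W=\beta_g+M(X)\tau+U, \tag{2}
$$
where $M(x)$ is the square matrix with entries $M(x)_{lm}=x_{l-m}-x_{-1-m}$, and $x_{-1}=0$.

### 3.2 The target parameter

Our target is now the joint distribution, among eligible units in cohort $c$, of the first-stage path $\rho$ and the impulse response $\tau$. It determines, for example, the distribution of the long-run effect $\sum_m\tau_m$.

Mean comparisons do not reveal this object. The average effect of the policy on the outcome at horizon $l$ is $\sum_{m\le l}E_{11}[\tau_m\rho_{l-m}]$. It mixes the dynamics of the effect, the dynamics of compliance, and the dependence between them.

### 3.3 The identifying assumptions

**Assumption 8.** Assumptions 2–5 hold for the vectors in (2), with monotonicity understood coordinatewise. In cell $11$, the event $\{\rho_0>0,\ f(-b_{11}-\rho)>0\}$ has positive probability.

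The shocks may be nonstationary and serially dependent. In particular, past outcome shocks may be correlated with future treatment shocks.

**Theorem 3.** *Consider structures that satisfy Assumptions 7 and 8.*

*(i) Let $k\ge1$ be an integer. In the class where $(\rho,\tau)$ has finite $k$-th moments in each cell, the distribution of $\rho$ in cell $11$ is identified. So are all mixed moments of $\tau$ up to order $k$, both in each cell and conditionally on $\rho$ in cell $11$.*

*(ii) In the class where $(\rho,\tau)$ has a finite moment generating function near zero in each cell, the joint distribution of $(\rho,\tau)$ in cell $11$ is identified. So are the distribution of $\tau$ in every cell and the distribution of $(U,V)$.*

The theorem uses one exposed cohort and one pre-exposure outcome. Each unit contributes $L+1$ outcome differences and has $L+1$ unknown effects, so there is no spare observation with which to eliminate them.

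## 4 Estimation and inference

Suppose that we observe independent random samples of size $n$ from the four cells.

We start with $\theta_{11}$ in the two-period model. Let $\sigma_g$ be the least squares slope of $W$ on $X$ in cell $g$, and put
$$
c_X=\sum_{g\in\{01,10\}}(E_gX-E_{00}X),\qquad
c_W=\sum_{g\in\{01,10\}}\big(E_g[W-(\sigma_g-\sigma_{00})X]-E_{00}W\big).
$$
For $R\in\{X,W\}$ and a cutoff $S>0$, define
$$
H_R(s)=E_{11}[Re^{\mathrm isX}]-E_{11}[e^{\mathrm isX}]\left(\frac{E_{00}[Re^{\mathrm isX}]}{E_{00}[e^{\mathrm isX}]}+c_R\right),\qquad
I_R=\int_0^SH_R(s)\,ds .
$$
Let $\hat I_R$ be the sample analog. Our estimator is
$$
\hat\theta_{00}=\frac{\operatorname{Re}\hat I_W}{\operatorname{Re}\hat I_X},\qquad
\hat\theta_{11}=\hat\theta_{00}+\operatorname{Im}\big(\hat I_W-\hat\theta_{00}\hat I_X\big),
$$
set to zero if it is undefined.

Write $\varphi_V$ for the characteristic function of $V$, and $f_g$ for the density of $X$ in cell $g$. For $\gamma>1$, let $\mathcal P(\gamma,K)$ contain the structures that satisfy Assumptions 1–6 and the following bounds.

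- (a) $|b_g|$, $|\beta_g|$ and the fourth moments of $\rho,\tau,U,V$ in each cell are at most $K$.
- (b) $f_g(x)E_g[1+X^2+W^2\mid X=x]\le K$ for $g\in\{00,11\}$.
- (c) For all $s$, $K^{-1}\le(1+|s|)^\gamma|\varphi_V(s)|\le K$ and $|E[Ue^{\mathrm isV}]|+|E[Ve^{\mathrm isV}]|\le K|\varphi_V(s)|$.
- (d) $E_{11}[\rho f(-b_{11}-\rho)]\ge K^{-1}$.

For example, (c) holds if $V$ is a shifted gamma variable with shape $\gamma$ and $U$ is a multiple of $V$ plus independent integrable noise. The distribution of $(\rho,\tau)$ need not be smooth.

**Theorem 4.** *Let $r_n=n^{-\gamma/(2\gamma+1)}$.*

*(i) If $S=n^{1/(2\gamma+1)}$, then $\hat\theta_{11}-\theta_{11}=O_P(r_n)$ uniformly over $\mathcal P(\gamma,K)$.*

*(ii) If $\gamma\ge2$ is an integer and $K$ is large enough, there is $a>0$ such that, for all large $n$, every estimator $\tilde\theta$ based on the samples of $(X,W)$ satisfies*
$$
\sup_{\mathcal P(\gamma,K)}\Pr\big(|\tilde\theta-\theta_{11}|\ge a r_n\big)\ge\tfrac14 .
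$$

The parametric rate becomes available with one more pre-exposure period. Mark the pre-exposure differences by a circle, so that $X^\circ=b_g^\circ+V^\circ$ and $W^\circ=\beta_g^\circ+\tau X^\circ+U^\circ$. Let $\sigma_g^\circ$ and $e$ be the slope and residual from the regression of $W^\circ$ on a constant and $X^\circ$ in cell $g$. Define
$$
\zeta=\sigma_g^\circ+\frac{e\,(X^\circ-E_gX^\circ)}{\operatorname{Var}_g(X^\circ)}.
$$
This is a noisy measure of $\tau$ whose bias is the same for all units. The instrument estimates that bias.

**Theorem 5.** *Suppose that Assumption 1 holds in all three periods, Assumption 2 holds, and $(U,V,U^\circ,V^\circ)$ is independent of $(g,\rho,\tau)$. Suppose also that $\operatorname{Var}(V^\circ)>0$, $E_{11}\rho\ne0$, and the coefficients and shocks have finite twelfth moments. Then*
$$
\theta_{11}=\sigma_{11}^\circ+\frac{DDD(W-\zeta X)}{DDD(X)}. \tag{3}
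$$
*The sample analog of (3) is root-$n$ consistent and asymptotically normal, and the delta-method variance estimator is consistent.*

**Remark 3.** The whole distribution can be estimated consistently by minimum distance. Take a class of structures that contains the truth, satisfies the conditions of Theorem 3(ii), and is compact under weak convergence of distributions and convergence of $(b_g,\beta_g)$. Choose a member whose four distributions of $(X,W)$ are closest to the empirical ones in the bounded Lipschitz metric. By (2), these distributions depend continuously on the structure. Almost surely, every limit point of the estimates thus generates the true data distribution. By Theorem 3, it has the true distribution of $(\rho,\tau)$ in cell $11$. We do not derive a rate for this estimator.

## 5 Conclusion

With a continuous treatment, linear individual responses and independent transitory shocks, a triple DID-IV design reveals much more than a local average. Under the conditions above, one binary policy shock identifies the joint distribution of compliance and treatment effects, including lagged effects. Monotonicity serves a second purpose here: it prevents the offsetting shocks of exposed stayers from cancelling. The results rely on linearity and independence, and do not cover binary treatments.

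## Appendix

We use the following classical fact.

**Lemma.** *Let $\nu$ be a finite signed measure on $[0,\infty)^d$ and $f$ a probability density on $\mathbb R^d$. If $\nu*f=0$ almost everywhere, then $\nu=0$.*

*Proof.* The Fourier transform of $f$ is nonzero on a cube around the origin, so $\hat\nu$ vanishes there. Fix all coordinates but the first inside this cube. As a function of the first coordinate, $\hat\nu$ is holomorphic in the upper half-plane, continuous on its closure, and zero on a real interval. By Schwarz reflection it vanishes identically. Repeating this for each coordinate gives $\hat\nu=0$. ∎

### Proof of Theorems 1 and 3

Theorem 1 is the case $L=0$, where $M(x)=x$. We use two properties of the linear map $M$.

- If $p$ has zeros at negative indices, then $M(p)$ is lower triangular with every diagonal entry equal to $p_0$.
- $M(x)$ is the identity when $x_0=1$ and all other coordinates are zero. Hence $\det M(x)$ is a nonzero polynomial, and $M(x)$ is invertible for almost every $x$.

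Let $G$ be the distribution of $(\rho,\tau)$ in cell $11$, and let $F$ be its $\rho$-marginal. Put $\phi_g(y)=E_g[e^{\mathrm iy\cdot\tau}]$ and
$$
q(r,v)=f(v)E[e^{\mathrm ir\cdot U}\mid V=v],
$$
with $q=0$ where $f=0$. By Assumption 5, $q$ is bounded and continuous in each argument, and $q(0,v)=f(v)$.

By (2) and independence, the function $\Psi_g(r,x)=f_g(x)E_g[e^{\mathrm ir\cdot W}\mid X=x]$ has the version
$$
\Psi_g(r,x)=
\begin{cases}
e^{\mathrm ir\cdot\beta_g}\,\phi_g(M(x)^\top r)\,q(r,x-b_g), & g\ne11,\\[4pt]
e^{\mathrm ir\cdot\beta_{11}}\displaystyle\int e^{\mathrm ir\cdot M(x)\tau}q(r,x-b_{11}-p)\,G(dp,d\tau), & g=11.
\end{cases} \tag{A.1}
$$
This version is continuous in $x$, so the data determine it at every $x$.

Take two structures that generate the same data, and mark the second by primes.

**Step 1: the first stage.** Cell $00$ gives $f=f'$. In cells $01$ and $10$, the density of $X$ is $f(\cdot-b_g)$. A probability density has no nonzero period, so $b_g=b_g'$ in these cells. Common acceleration gives $b_{11}=b_{11}'$. Cell $11$ now gives $(F-F')*f=0$, and the Lemma gives $F=F'$.

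**Step 2: the control cells.** We show by induction on $j=1,\dots,k$ that the moments of $\tau$ of order $j$ agree in the three control cells. At $j=1$ we also show that $\beta_g=\beta_g'$ for all $g$.

Assume the claim for orders below $j$. Fix $r$, and put $c_j=\mathrm i^j/j!$ and
$$
P_g(y)=E_g(y\cdot\tau)^j-E_g'(y\cdot\tau)^j,\qquad \delta_g=r\cdot(\beta_g-\beta_g').
$$
Then $\delta_{00}=0$ and $\delta_{11}=\delta_{10}+\delta_{01}$. If $j\ge2$, every $\delta_g$ is zero by the induction hypothesis. Taylor's theorem gives, for $g\neq11$,
$$
\phi_g(y)-\phi_g'(y)=c_jP_g(y)+o(|y|^j)\qquad\text{as }y\to0.
$$

For $g\ne11$, let $\chi_g=e^{\mathrm i\varepsilon r\cdot\beta_g}\phi_g(\varepsilon M(v+b_g)^\top r)$. Equation (A.1) at $(\varepsilon r,v+b_g)$ reads $\chi_gq=\chi_g'q'$. For small $\varepsilon$, this gives $q'-q=q(\chi_g-\chi_g')/\chi_g'$. Therefore, for every $v$,
$$
\lim_{\varepsilon\downarrow0}\frac{(q'-q)(\varepsilon r,v)}{c_j\varepsilon^j}=f(v)\big\{\delta_g+P_g(M(v+b_g)^\top r)\big\}. \tag{A.2}
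$$
There is also a constant $B$, depending on $r$, such that
$$
|(q'-q)(\varepsilon r,v)|\le B\varepsilon^j|v|^j\qquad\text{for all }\varepsilon>0\text{ and all }v. \tag{A.3}
$$
To see this, use cell $00$ and put $y=\varepsilon M(v)^\top r$. On a small ball around zero, $|\phi_{00}'(y)|\ge1/2$ and $|\phi_{00}(y)-\phi_{00}'(y)|$ is bounded by a multiple of $|y|^j$. Outside that ball, the bound $|q'-q|\le2\sup f$ suffices.

Define the polynomial $Q(v)=P_{00}(M(v)^\top r)$. The left side of (A.2) does not depend on $g$. Hence, for $g\in\{01,10\}$,
$$
Q(v)=\delta_g+P_g(M(v+b_g)^\top r)
$$
on the nonempty open set $\{f>0\}$, and therefore for all $v$. Comparing terms of degree $j$ in $v$ gives $P_g(M(v)^\top r)=Q(v)$. Since $r$ is arbitrary and $M(v)$ can be the identity, $P_g=P_{00}$. Thus $Q(v)=\delta_g+Q(v+b_g)$ for $g\in\{01,10\}$. Applying these two identities in turn and using common acceleration, we obtain
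$$
Q(v)=\delta_{11}+Q(v+b_{11})\qquad\text{for all }v. \tag{A.4}
$$

Now consider the exposed stayers. At $x=0$, equation (A.1) and Step 1 give
$$
e^{\mathrm i\varepsilon r\cdot\beta_{11}'}\int q'(\varepsilon r,-b_{11}-p)\,F(dp)
-e^{\mathrm i\varepsilon r\cdot\beta_{11}}\int q(\varepsilon r,-b_{11}-p)\,F(dp)=0 .
$$
Divide by $c_j\varepsilon^j$ and let $\varepsilon\downarrow0$. Dominated convergence applies by (A.3) and $E_{11}|\rho|^j<\infty$. Using (A.2) and then (A.4), we get
$$
0=\int f(-b_{11}-p)\{Q(-b_{11}-p)-\delta_{11}\}\,F(dp)=\int f(-b_{11}-p)\,Q(-p)\,F(dp).
$$
Since $Q$ is homogeneous, it follows that
$$
\int f(-b_{11}-p)\,P_{00}(M(p)^\top r)\,F(dp)=0\qquad\text{for all }r. \tag{A.5}
$$

Suppose that $P_{00}\ne0$. Order monomials lexicographically, with coordinate $0$ first. Let $a\,y^{\mathbf m}$, with $a\ne0$, be the leading term of $P_{00}$. The $m$-th coordinate of $M(p)^\top r$ is $p_0r_m$ plus a linear combination of $r_{m+1},\dots,r_L$. The coefficient of $r^{\mathbf m}$ in (A.5) is therefore
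$$
a\int f(-b_{11}-p)\,p_0^{\,j}\,F(dp).
$$
The integral is strictly positive by monotonicity and relevance among stayers. This contradicts (A.5).

Hence $P_g=0$ in all control cells. It follows that $Q=0$, and so $\delta_g=0$ for every $r$ and $g$. This completes the induction.

**Step 3: the exposed cell.** For $y\in\mathbb R^{L+1}$ and $0\le j\le k$, define the finite signed measure
$$
\nu_{j,y}(dp)=\int_\tau(y\cdot\tau)^j\,(G-G')(dp,d\tau).
$$
We show by induction that it is zero. Step 1 covers $j=0$.

Fix $y$ and a point $x$ at which $M(x)$ is invertible. Choose $r$ with $M(x)^\top r=y$. Since $\beta_{11}=\beta_{11}'$, equation (A.1) gives
$$
\int e^{\mathrm i\varepsilon y\cdot\tau}q(\varepsilon r,x-b_{11}-p)\,d(G-G')
=\int e^{\mathrm i\varepsilon y\cdot\tau}(q'-q)(\varepsilon r,x-b_{11}-p)\,dG'.
$$
The right side is $o(\varepsilon^k)$. Indeed, at order $k$ the limit in (A.2) is zero, and (A.3) provides domination.

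On the left, subtract from $e^{\mathrm i\varepsilon y\cdot\tau}$ its Taylor polynomial of degree $j-1$. This does not change the integral, because the factor $q$ does not depend on $\tau$ and $\nu_{0,y}=\dots=\nu_{j-1,y}=0$. The remainder is at most $|\varepsilon y\cdot\tau|^j/j!$ in modulus. Dividing by $c_j\varepsilon^j$ and using dominated convergence gives
$$
\int f(x-b_{11}-p)\,\nu_{j,y}(dp)=0 .
$$
This holds for almost every $x$, so $\nu_{j,y}=0$ by the Lemma. As $y$ is arbitrary, all conditional mixed moments of order $j$ agree. This proves (i).

**Step 4: distributions.** Under the conditions of (ii), part (i) holds for every $k$. All mixed moments of $G$ and $G'$ therefore agree. Their moment generating functions are finite near zero, so $G=G'$. Likewise $\phi_g=\phi_g'$ for every $g$.

For fixed $v$, the function $r\mapsto\phi_{00}(M(v)^\top r)$ is real analytic and equals one at zero. It is thus nonzero on a dense set. By (A.1) and continuity in $r$, we obtain $q=q'$. This identifies the distribution of $(U,V)$. ∎

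### Proof of Theorem 2

Set all $b_g$ and $\beta_g$ to zero. Let $\rho$ and $V$ be independent with the same density $f$. For $a\in\{-1,1\}$, let $U=-2aV$, let $\tau=2a$ in the control cells, and let $\tau=a$ in cell $11$.

In the control cells, $(X,W)=(V,0)$. In cell $11$,
$$
(X,W)=\big(\rho+V,\ a(\rho-V)\big).
$$
Exchanging $\rho$ and $V$ shows that this distribution does not depend on $a$.

If $f$ is the $N(\mu,1)$ density, only Assumption 4 fails, and $\Pr(\rho<0)\to0$ as $\mu\to\infty$. If $f(v)=ve^{-v}\mathbf 1\{v>0\}$, only Assumption 6 fails. ∎

### Proof of Theorem 4

**Part (i).** All bounds below are uniform over $\mathcal P(\gamma,K)$. Our choice of $S$ gives
$$
S^{-\gamma}=\sqrt{S/n}=S^{\gamma+1}/n=r_n.
$$

*Population identity.* In a control cell, $\sigma_g=\theta_g+\operatorname{Cov}(U,V)/\operatorname{Var}(V)$. It follows that $c_X=b_{11}$ and $c_W=\beta_{11}+\theta_{00}b_{11}$. By (1) and independence,
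$$
H_X(s)=E_{11}[\rho e^{\mathrm isX}],\qquad
H_W(s)=\theta_{00}H_X(s)+E_{11}[(\tau-\theta_{00})Xe^{\mathrm isX}].
$$
Since $\int_0^SXe^{\mathrm isX}ds=\mathrm i(1-e^{\mathrm iSX})$, we obtain
$$
I_W=\theta_{00}I_X+\mathrm i(\theta_{11}-\theta_{00})-\mathrm iE_{11}[(\tau-\theta_{00})e^{\mathrm iSX}]. \tag{A.6}
$$
By independence, the last term has modulus at most $E_{11}|\tau-\theta_{00}|\,|\varphi_V(S)|=O(r_n)$.

Also $|H_X|\le E_{11}[\rho]\,|\varphi_V|$, which is integrable. Thus $I_X$ and $I_W$ are bounded. Fourier inversion gives
$$
\operatorname{Re}I_X=\pi E_{11}[\rho f(-b_{11}-\rho)]+O(S^{1-\gamma}),
$$
which is bounded away from zero for large $n$ by (d). Taking real and imaginary parts of (A.6), we see that it suffices to prove $\hat I_R-I_R=O_P(r_n)$ for $R\in\{X,W\}$.

*Linear terms.* Let $\omega$ be a bounded deterministic function, $J\in\{1,X,W\}$ and $g\in\{00,11\}$. Write $\hat E_g$ for the sample mean in cell $g$. By (b) and Plancherel's identity,
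$$
E\left|\int_0^S\omega(s)(\hat E_g-E_g)[Je^{\mathrm isX}]\,ds\right|^2
\le\frac Kn\int\left|\int_0^S\omega(s)e^{\mathrm isx}ds\right|^2dx=O(S/n). \tag{A.7}
$$
The bound on $f$ in (b) keeps $\operatorname{Var}(V)$ away from zero, so (a) gives $\hat c_R-c_R=O_P(n^{-1/2})$. Moreover, $\int_0^S|E_{11}e^{\mathrm isX}|\,ds$ is bounded. These facts handle every part of $\hat I_R$ except the ratio.

*The ratio.* Put $\varphi_1=E_{11}e^{\mathrm isX}$, $\varphi_0=E_{00}e^{\mathrm isX}=\varphi_V$ and $\psi=E_{00}[Re^{\mathrm isX}]$. The function $t=\psi/\varphi_0$ is bounded by (a) and (c). The function $w=\varphi_1/\varphi_0$ has modulus at most one. We have the exact identity
$$
\frac{\hat\varphi_1\hat\psi}{\hat\varphi_0}-\frac{\varphi_1\psi}{\varphi_0}
=t(\hat\varphi_1-\varphi_1)+w(\hat\psi-t\hat\varphi_0)
+\frac{(\hat\varphi_1-w\hat\varphi_0)(\hat\psi-t\hat\varphi_0)}{\hat\varphi_0}.
$$
The first two terms integrate to $O_P(r_n)$ by (A.7).

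For the third, put $\eta=\hat\varphi_0-\varphi_0$. Then $\eta(0)=0$, $E|\eta(s)|^6=O(n^{-3})$ and $E|\partial_s\eta(s)|^2=O(n^{-1})$, uniformly in $s$. By the Cauchy–Schwarz inequality,
$$
E\sup_{0\le s\le S}|\eta(s)|^4\le4\int_0^SE\big[|\eta|^3|\partial_s\eta|\big]\,ds=O(S/n^2).
$$
Hence $\sup_{s\le S}|\eta|=O_P(S^{1/4}n^{-1/2})=o_P(S^{-\gamma})$. By (c), $|\hat\varphi_0|\ge|\varphi_0|/2$ on $[0,S]$ with probability tending to one.

Each factor in the numerator of the third term has mean zero and second moment $O(1/n)$. On the event just described, the integral of that term is therefore
$$
O_P\Big(n^{-1}\int_0^S(1+s)^\gamma ds\Big)=O_P(r_n).
$$
This proves (i).

**Part (ii).** Set all $b_g$ and $\beta_g$ to zero, and set $\tau=0$ in the control cells. Let $V+2$ be gamma distributed with shape $\gamma$ and scale one. Let $U$ be standard normal and independent of $V$.

Let $\kappa$ be a smooth probability density supported on $[-1,1]$. Put $h=n^{-1/(2\gamma+1)}$ and $\kappa_h(x)=\kappa(x/h)/h$, and take $n$ large enough that $h\le1/2$. Define
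$$
\Delta(p)=ah^\gamma(1+\partial_p)^\gamma\kappa_h(p-2).
$$
This function is supported on $[3/2,5/2]$ and has integral $ah^\gamma$. For a small enough constant $a>0$, we have $\int|\Delta|\le1/4$ for all such $n$. The operator $(1+\partial)^\gamma$ inverts convolution with the gamma density, so $\Delta*f=ah^\gamma\kappa_h$.

Let $F$ consist of the density $2|\Delta|$ and an atom at $1$ carrying the remaining mass, which is at least $1/2$. Define two distributions of $(\rho,\tau)$ in cell $11$ by
$$
G_\pm(dp,\{1\})=\tfrac12F(dp)\pm\Delta(p)\,dp,\qquad
G_\pm(dp,\{0\})=\tfrac12F(dp)\mp\Delta(p)\,dp .
$$
Both structures belong to $\mathcal P(\gamma,K)$ for a large $K$ that does not depend on $n$. Conditions (a) and (b) hold because the coefficients are bounded. Condition (c) holds for the gamma distribution, and the atom at $1$ gives (d). The two values of $\theta_{11}$ are $1/2\pm ar_n$.

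Let $\mathfrak n$ be the standard normal density. The two densities of $(X,W)$ in cell $11$ are
$$
\ell_\pm(x,w)=\ell_0(x,w)\pm ah^\gamma\kappa_h(x)\{\mathfrak n(w-x)-\mathfrak n(w)\},
$$
where $\ell_0(x,w)=\frac12(F*f)(x)\{\mathfrak n(w-x)+\mathfrak n(w)\}$. The atom at $1$ keeps $F*f$ bounded away from zero on $[-1/2,1/2]$. Consequently, for constants $B_1,B_2$ that do not depend on $a$ or $n$,
$$
\chi^2(\ell_\pm,\ell_0)\le B_1a^2h^{2\gamma}\int\kappa_h(x)^2(e^{x^2}-1)\,dx\le B_2a^2h^{2\gamma+1}=B_2a^2/n .
$$
The control cells have the same distributions under both structures. The total variation distance between the two distributions of the full sample is thus at most $(e^{B_2a^2}-1)^{1/2}$, which is below $1/2$ for small $a$. Le Cam's two-point argument gives the claim. ∎

### Proof of Theorem 5

Let $\tilde U,\tilde V$ be the centered versions of $U^\circ,V^\circ$. Put $s^2=E\tilde V^2$ and $\kappa=E[\tilde U\tilde V]/s^2$. By independence,
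$$
\sigma_g^\circ=\theta_g+\kappa,\qquad e=(\tau-\theta_g)X^\circ+\tilde U-\kappa\tilde V.
$$
We also have $E_g[X^\circ\tilde V]=s^2$ and $E[(\tilde U-\kappa\tilde V)\tilde V]=0$. Substituting $X=b_g+\rho\mathbf 1\{g=11\}+V$ and using independence again gives
$$
E_g[(\zeta-\sigma_g^\circ)X]=\operatorname{Cov}_g(\tau,X)+\omega,\qquad
\omega=E[(\tilde U-\kappa\tilde V)\tilde VV]/s^2 .
$$
Hence $E_g[\zeta X]=E_g[\tau X]+\kappa E_gX+\omega$, and
$$
E_g[W-\zeta X]=\beta_g+EU-\omega-\kappa E_gX .
$$
By Assumption 2, $DDD(W-\zeta X)=-\kappa\,DDD(X)$ and $DDD(X)=E_{11}\rho\neq0$. This proves (3).

The right side of (3) is a smooth function of cell means of monomials of degree at most three in $(X,W,X^\circ,W^\circ)$. These monomials have finite variance under the moment condition. The central limit theorem and the delta method give asymptotic normality. The law of large numbers gives consistency of the variance estimator. ∎
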